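\documentclass{article}

\usepackage[margin=30mm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{float}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{df}{Definition}

\newcommand{\Sig}{\operatorname{Sig}}
\newcommand{\Hom}{\operatorname{Hom}}
\newcommand{\CSP}{\operatorname{CSP}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\Nonempty}{\mathit{nonempty}}
\newcommand{\Fixvalues}{\mathit{fixvalues}}
\newcommand{\Next}{\mathit{next}}

\title{A short proof of the extended Frege upper bound\\ for Mal'tsev CSP}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A constraint satisfaction problem (CSP) asks for a homomorphism into a fixed finite structure with finitely many relations. It is called Mal'tsev if these relations are preserved by an operation $\mu$ with $\mu(x,y,y)=\mu(y,y,x)=x$. Gaysin showed that the bounded arithmetic theory $V^1$ proves the soundness of the Bulatov--Dalmau algorithm for such problems, and deduced that their unsatisfiable instances have extended Frege refutations constructible in polynomial time.

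We give short proofs of both statements. Our proof of the upper bound formalizes no algorithm. The certificate of unsatisfiability is a single list of assignments obeying a closure condition, and its soundness follows from a four-line lemma by one induction over the constraints. The same lemma yields the soundness of the Bulatov--Dalmau algorithm in $V^1$.

The Mal'tsev identities enter the upper bound only through that lemma. Replacing it, we recover Gaysin's results on generalized majority-minority CSPs and extend the upper bound to all CSPs with few subpowers, a case left open in that work.
\end{abstract}

\section{Introduction}

Let $\cA$ be a finite relational structure with a finite vocabulary. The constraint satisfaction problem $\CSP(\cA)$ is to decide whether a given structure $\cX$ has a homomorphism to $\cA$. The elements of $\cX$ act as variables, and the tuples in its relations act as constraints on them.

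Each such problem is solvable in polynomial time or is NP-complete \cite{Bul,Zhuk}, and the polymorphisms of $\cA$ determine which case occurs. A Mal'tsev polymorphism, such as $x-y+z$ for linear equations, guarantees tractability. The algorithm of Bulatov and Dalmau \cite{BD} for this case adds the constraints one at a time and maintains a small generating set of the solutions. It was extended to generalized majority-minority (GMM) polymorphisms by Dalmau \cite{Dal}, and to polymorphism algebras with few subpowers by Idziak, Markovi\'c, McKenzie, Valeriote and Willard \cite{IMMVW}. Faster Mal'tsev algorithms are due to Dyer and Richerby \cite{DR} and to Lagerkvist \cite{Lag}.

When no homomorphism exists, this fact is a propositional tautology, and one can ask how long its proofs must be. Atserias and Ochremiak \cite{AO} studied how the answer behaves under reductions between CSPs. Gaysin \cite{Gay} proved that $V^1$ proves the soundness of the algorithms of \cite{BD} and \cite{Dal}, that is, the correctness of their negative answers. It follows that, for each fixed Mal'tsev or GMM structure, extended Frege proofs of these tautologies can be found in polynomial time. The proof in \cite{Gay} defines the nested procedures $\Nonempty$, $\Fixvalues$ and $\Next$ bit by bit inside the theory and verifies each of them.

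In this paper we obtain the upper bound without reasoning about any procedure in $V^1$. The difficulty in updating a generating set is that one needs \emph{two} solutions with a long common prefix. Bulatov and Dalmau find one solution, fix its prefix coordinate by coordinate, and then search for a partner. We instead regard the pairs of solutions that agree on the first $i$ coordinates as a single relation of arity $2n$. The solutions already known, taken two at a time, represent this relation, so both members of the pair can be found together. What remains is one closure condition on one list of assignments. We call a list satisfying it \emph{saturated}, and show in $V^1$ that a saturated list contains a solution whenever one exists (Theorem~\ref{thm:sat}). The upper bound follows (Theorem~\ref{thm:upper}).

Gaysin's soundness theorem concerns the Bulatov--Dalmau procedures themselves, so we prove it separately (Theorem~\ref{thm:BD}). There we follow the correctness argument of \cite{BD}, with our Lemma~\ref{lem:mal} in place of generated subalgebras. The upper bound does not depend on this part. Finally, a variant of Lemma~\ref{lem:mal} gives the upper bound for every fixed structure with a GMM or an edge polymorphism (Theorem~\ref{thm:edge}), and the soundness of Dalmau's algorithm (Theorem~\ref{thm:Dal}). The edge case is the few subpowers case, posed as an open question in \cite[Section~5]{Gay}. As in \cite{Gay}, the domain, the operation and a bound on the arity of constraints are fixed throughout.

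Several ingredients come from earlier work. Lemma~\ref{lem:mal} is the generation argument of \cite{BD}, restated for two sets with simple membership tests. Keeping a tuple only when it shows a new small projection is the idea of their procedure $\Nonempty$, and closing a single table in this way recalls the permutation group algorithm of \cite{FHL}. Our treatment of pairs adapts the usual representation of a Cartesian product; see, for example, \cite[Lemma~3.6]{Kal}. The closest algorithm is Lagerkvist's \cite{Lag}, which already dispenses with $\Fixvalues$. It finds a first solution and then runs a second search inside its prefix class, using maps $x\mapsto\mu(x,u,v)$. Its aim is speed, and it is much faster than our construction. Our argument for the upper bound needs neither the two searches nor the lemma that any first solution has a partner, and this is why it applies unchanged beyond the Mal'tsev case.

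Section~\ref{sec:prelim} fixes the notation and recalls the standard facts about $V^1$ that we use. Section~\ref{sec:mal} treats Mal'tsev CSPs: Sections~\ref{sec:compare}--\ref{sec:upper} contain the whole proof of the upper bound, and Section~\ref{sec:BD} deals with the Bulatov--Dalmau algorithm. Section~\ref{sec:edge} gives the extensions.

\section{Preliminaries}\label{sec:prelim}

\subsection{Forks, representations and signatures}

We write $[n]=\{0,\dots,n-1\}$ and fix a domain $A=[q]$. An operation $f\colon A^s\to A$ acts on $A^n$ coordinatewise. For $S\subseteq A^n$ put
\[
f(S)=\{f(x^1,\dots,x^s): x^1,\dots,x^s\in S\}.
\]
The set $S$ is \emph{closed} under $f$ if $f(S)\subseteq S$. A \emph{polymorphism} of a structure is an operation under which all its relations are closed. A ternary operation $\mu$ is \emph{Mal'tsev} if $\mu(x,y,y)=\mu(y,y,x)=x$ for all $x,y\in A$.

For $I\subseteq[n]$, the projection to the coordinates in $I$ is denoted by $\pi_I$. We write $x\sim_i y$ if $x_j=y_j$ for all $j<i$. A pair $(x,y)$ \emph{witnesses} the triple $(i,a,b)$ if $x\sim_i y$, $x_i=a$ and $y_i=b$. A \emph{fork} of $S$ is a triple witnessed by a pair of members of $S$. The case $a=b$ is allowed.

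\begin{df}[Representation]
Let $w\ge1$. A subset $G$ of $T\subseteq A^N$ is a \emph{$w$-representation} of $T$ if every fork of $T$ is a fork of $G$, and $\pi_IG=\pi_IT$ whenever $|I|\le w$.
\end{df}

We always assume $N\ge1$. For $w=1$ the condition on projections follows from the one on the forks $(i,a,a)$, so $1$-representations are the representations of \cite{BD}. The next notion records forks and small projections together.

\begin{df}[Signature]
The \emph{$w$-signature} of $S\subseteq A^n$ is
\[
\Sig_w(S)=\{(i,I,\pi_Ix,\pi_Iy): i<n,\ I\subseteq[n],\ |I|\le w,\ x,y\in S,\ x\sim_i y\}.
\]
\end{df}

It has at most $n(n+1)^wq^{2w}$ elements. Those with $I=\{i\}$ are the forks of $S$.

\subsection{Constraint satisfaction problems}

Fix an operation $f$ on $A$ and an arity bound $r$.

\begin{df}[Instance]
An \emph{$f$-instance} $\cP$ consists of nonempty domains $D_0,\dots,D_{n-1}\subseteq A$, where $n\ge1$, and constraints $C_1,\dots,C_m$. A constraint consists of a sequence of at most $r$ coordinates, its \emph{scope}, and a relation listing the values allowed on the scope. All the domains and relations are required to be closed under $f$.
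\end{df}

Let $S_l$ be the set of tuples in $D_0\times\dots\times D_{n-1}$ that satisfy $C_1,\dots,C_l$. Each $S_l$ is closed under $f$, and the \emph{solutions} of $\cP$ are the members of $S_m$. We use the default tuple $d=(\min D_0,\dots,\min D_{n-1})$.

If $f$ is a polymorphism of $\cA$, an input $\cX$ of $\CSP(\cA)$ with universe $[n]$ gives an $f$-instance: take $D_i=A$ and one constraint for each tuple in each relation of $\cX$. Its solutions are the homomorphisms from $\cX$ to $\cA$. The digraphs with domains used in \cite{Gay} are the case $r=2$, apart from the trivially unsatisfiable instances with an empty domain.

\subsection{Theory $V^1$ and extended Frege proofs}

We follow Cook and Nguyen \cite{CN}. The language has a sort for numbers and a sort for binary strings. A formula is $\Sigma^{1,b}_0$ if its only quantifiers are bounded number quantifiers. Prefixing bounded existential string quantifiers gives the class $\Sigma^{1,b}_1$, and prefixing bounded universal ones gives $\Pi^{1,b}_1$. The theory $V^1$ proves induction for both classes, comprehension for $\Sigma^{1,b}_1$-formulas, and the existence of computations of polynomial-time algorithms \cite[Chapter~VI]{CN}.

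An extended Frege proof is a proof in a Hilbert-style propositional calculus in which fresh atoms may be introduced as abbreviations for formulas. Once the values of its number variables and the lengths of its string variables are fixed, a $\Sigma^{1,b}_0$-formula $\psi$ has a propositional translation $\|\psi\|$, whose atoms are the bits of the strings.

\begin{thm}[{Translation \cite[Chapter~VII]{CN}}]\label{thm:trans}
If $\psi$ is $\Sigma^{1,b}_0$ and $V^1$ proves its universal closure, then extended Frege proofs of the formulas $\|\psi\|$ can be constructed in time polynomial in the chosen values and lengths.
\end{thm}

Let $\Hom(\cX,\cA,H)$ be the $\Sigma^{1,b}_0$-formula stating that $H$ is the graph of a homomorphism from $\cX$ to $\cA$. We write $\|\neg\Hom(\cX,\cA)\|$ for the translation of its negation in which the bits of $\cX$ and $\cA$ are replaced by their values, so that only the bits of $H$ remain as atoms.

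\section{Soundness in theory $V^1$ for Mal'tsev CSPs}\label{sec:mal}

The parameters $q$, $r$, $w$ and the table of $f$ are constants. Tuples, lists of tuples and instances are coded by strings in the usual way. A set of boundedly many coordinates, or a projection to such a set, is coded by a number. A quantifier over the entries of a list is a number quantifier. The result of applying $f$ to given tuples exists by $\Sigma^{1,b}_0$-comprehension, and $V^1$ verifies identities of $f$ by inspecting its table.

A subset of $A^N$ is called \emph{definable} if membership in it is given by a $\Sigma^{1,b}_0$-formula with parameters. The sets $S_l$ are definable, uniformly in $l$. A definable set may be exponentially large, and it occurs in our proofs only through its formula.

\subsection{Comparing two definable sets}\label{sec:compare}

\begin{df}
An operation $f$ has the \emph{$w$-comparison property} if, for all definable $G,T\subseteq A^N$, theory $V^1$ proves (for all $N$ and all values of the parameters): if $G$ is closed under $f$ and is a $w$-representation of $T$, then $G=T$.
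\end{df}

\begin{lem}\label{lem:mal}
Every Mal'tsev operation $\mu$ has the $1$-comparison property.
\end{lem}

\begin{proof}
Let $t\in T$. We show by $\Sigma^{1,b}_1$-induction on $i\le N$ that $g\sim_i t$ for some $g\in G$. For $i=0$, note that $G\neq\emptyset$. If $g\sim_i t$ and $i<N$, then $(i,g_i,t_i)$ is a fork of $T$, so it is witnessed by some $u,v\in G$. Then $\mu(g,u,v)\in G$ and $\mu(g,u,v)\sim_{i+1}t$. The case $i=N$ says that $t\in G$.
\end{proof}

\subsection{Saturated lists}\label{sec:sat}

For Mal'tsev CSPs, read $f=\mu$ and $w=1$ in what follows. We keep the letters $f$ and $w$ so that Section~\ref{sec:edge} can use the same statements. Given an $f$-instance and a list $W$ of tuples from $A^n$, put $W_l=W\cap S_l$.

\begin{df}[Saturated list]
The list $W$ is \emph{saturated} if
\begin{itemize}
\item[(S1)] it contains every tuple of $S_0$ that differs from $d$ in at most $w$ coordinates, and
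\item[(S2)] $\Sig_{w+r}(f(W_l))\subseteq\Sig_{w+r}(W_l)$ for every $l<m$.
\end{itemize}
\end{df}

Both conditions are $\Sigma^{1,b}_0$, since $f(W_l)$ involves just one application of $f$ to entries of the list.

\begin{thm}\label{thm:sat}
Let $f$ have the $w$-comparison property. Then $V^1$ proves: if an $f$-instance has a solution, then every saturated list for it contains a solution.
\end{thm}

\begin{proof}
Let $W$ be saturated. We prove
\begin{equation}\label{eq:inv}
\Sig_w(S_l)\subseteq\Sig_w(W_l)
\end{equation}
by induction on $l\le m$. For $l=m$ this shows that $W_m$ is nonempty if $S_m$ is. The only string quantifiers in \eqref{eq:inv} are the universal ones over two members of $S_l$, so the induction is $\Pi^{1,b}_1$.

For $l=0$, let $x\sim_i y$ in $S_0$ and $|I|\le w$. Overwrite both tuples with $d$ outside $I$. The new tuples are still related by $\sim_i$, have the same projections to $I$, and lie in $W_0$ by (S1).

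Assume \eqref{eq:inv} for some $l<m$. Fix $i<n$ and $K\subseteq[n]$ with $|K|\le w$. Let $I$ be the union of $K$ and the scope of $C_{l+1}$, so that $|I|\le w+r$. Call $(\pi_Ix,\pi_Iy)$ the \emph{label} of the pair $(x,y)$. Write a pair as a tuple in $A^{2n}$, with $x$ before $y$, and consider the definable sets $B\subseteq G\subseteq T$ given by
\begin{align*}
T&=\{(x,y)\in S_l\times S_l: x\sim_i y\},\\
B&=T\cap(W_l\times W_l),\\
G&=\{(x,y)\in T:\text{some pair in $B$ has the same label as $(x,y)$}\}.
\end{align*}

\emph{The set $G$ is closed under $f$.} Apply $f$ to pairs from $G$. The result lies in $T$. Its label does not change if each argument is replaced by a pair from $B$ with the same label. After this replacement the result consists of two members of $f(W_l)$ related by $\sim_i$. By (S2), its label occurs in $B$.

\emph{The set $B$, and hence $G$, is a $w$-representation of $T$.} Any $w$ of the $2n$ coordinates involve at most $w$ indices from $[n]$, so the condition on projections follows from \eqref{eq:inv}. Now take a fork $(j,a,b)$ or $(n+j,a,b)$ of $T$, where $j<n$. Looking at the corresponding half of its witnesses, we see that $(j,a,b)$ is a fork of $S_l$. By \eqref{eq:inv}, it is witnessed by some $u,v\in W_l$. The fork of $T$ is then witnessed in $B$
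\begin{itemize}
\item by $(u,u)$ and $(v,v)$, if its position is $j$;
\item by $(u,u)$ and $(u,v)$, if its position is $n+j$ and $j\ge i$;
\item by $(u,u)$ and $(u,u)$, if its position is $n+j$ and $j<i$. Here $a=b$, because coordinate $n+j$ of $T$ repeats coordinate $j$.
\end{itemize}

The comparison property gives $G=T$. Hence any $x\sim_i y$ in $S_{l+1}$ have the same label as some $u\sim_i v$ in $W_l$. Since $I$ contains the scope of $C_{l+1}$, we have $u,v\in W_{l+1}$. Since $I$ contains $K$, they show that $(i,K,\pi_Kx,\pi_Ky)\in\Sig_w(W_{l+1})$. This proves \eqref{eq:inv} for $l+1$.
\end{proof}

\subsection{Mal'tsev Upper Bound}\label{sec:upper}

It remains to find a saturated list. This is done outside the theory, by repairing violations of (S2) until none is left.

\begin{algorithm}[H]
\caption{$\mathit{saturate}(\cP)$}\label{alg:sat}
\begin{algorithmic}[1]
\State $W:=$ the list of tuples required by (S1)
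\While{for some $l<m$, a pair $x,y\in f(W_l)$ gives an element of $\Sig_{w+r}(f(W_l))\setminus\Sig_{w+r}(W_l)$}
\State append $x$ and $y$ to $W$
\EndWhile
\State \Return $W$
\end{algorithmic}
\end{algorithm}

As $f(W_l)\subseteq S_l$, each pass enlarges one of the $m$ sets $\Sig_{w+r}(W_l)$, and none of them ever shrinks. So there are $O(mn^{w+r+1})$ passes, the list has polynomial length, and each pass takes polynomial time by exhaustive search. The output is saturated.

\begin{thm}[Mal'tsev Upper Bound]\label{thm:upper}
Let $\cA$ be a finite structure with a finite vocabulary. Suppose that $\cA$ has a Mal'tsev polymorphism or, more generally, a polymorphism $f$ with the $w$-comparison property for some $w\ge1$. Then there is a polynomial-time algorithm which, given an unsatisfiable instance $\cX$ of $\CSP(\cA)$, outputs an extended Frege proof of $\|\neg\Hom(\cX,\cA)\|$.
\end{thm}

\begin{proof}
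By Lemma~\ref{lem:mal}, it is enough to treat the more general hypothesis. Let $r$ be the largest arity in $\cA$. Let $\mathrm{Cert}(\cX,\cP,W)$ be the $\Sigma^{1,b}_0$-formula stating that $\cP$ is an $f$-instance with all domains $A$ that lists the constraints of $\cX$, that $W$ is saturated for $\cP$, and that no entry of $W$ is a solution. By Theorem~\ref{thm:sat},
\[
V^1\vdash \mathrm{Cert}(\cX,\cP,W)\rightarrow\neg\Hom(\cX,\cA,H).
\]
Given an unsatisfiable $\cX$, write down $\cP$ and compute $W$ by Algorithm~\ref{alg:sat}. Then $\mathrm{Cert}(\cX,\cP,W)$ is true. Construct a proof of the translated implication by Theorem~\ref{thm:trans}, and substitute the actual bits of $\cX$, $\cP$ and $W$ for their atoms. The antecedent becomes a true formula without atoms, which is proved in polynomial time by evaluating its subformulas. Modus ponens gives $\|\neg\Hom(\cX,\cA)\|$.
\end{proof}

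\subsection{Soundness of the Bulatov--Dalmau algorithm}\label{sec:BD}

We recall the algorithm of \cite{BD}, in the form for bounded arity that is used in \cite{Gay}. A \emph{table} stores a pair of tuples under some of the triples $(i,a,b)$. For $a,b\in D_i$, the initial table $R^0$ stores under $(i,a,b)$ the two tuples obtained from $d$ by setting coordinate $i$ to $a$ and to $b$. The algorithm computes $R^{l+1}=\Next(R^l,C_{l+1})$ for $l<m$, and rejects if $R^m$ is empty. Its procedures are the following.

\begin{itemize}
\item $\Nonempty(R,E)$, where $E$ is a condition on a set $I$ of boundedly many coordinates. Start with the list $V$ of tuples stored in $R$, and add values of $\mu$ on $V$ that enlarge $\pi_IV$ until $\pi_IV$ is closed under $\mu$. This takes at most $q^{|I|}$ rounds. Return an entry of $V$ satisfying $E$, if there is one.

\item $\Fixvalues(R,h,j)$ is the table $U^j$, where $U^0=R$ and $U^{j+1}$ is filled as follows. If $U^j$ has a pair under $(j,h_j,h_j)$, with first member $z$, store $(z,z)$ under $(i,h_i,h_i)$ for all $i\le j$. If $U^j$ has $(x,y)$ under $(i,a,b)$ with $i>j$, call $\Nonempty$ on $U^j$ to find $u$ with $u_j=h_j$ and $u_i=a$. On success, store $(u,\mu(u,x,y))$ under $(i,a,b)$.

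\item $\Next(R,C)$ does the following for each $(i,a,b)$. Call $\Nonempty$ on $R$ to find $u$ satisfying $C$ with $u_i=a$. Then call $\Nonempty$ on $\Fixvalues(R,u,i)$ to find $v$ satisfying $C$ with $v_i=b$. If both calls succeed, store $(u,v)$ under $(i,a,b)$.
\end{itemize}

The version in \cite{Gay} computes entries only for $a\le b$, stores the reversed pair under $(i,b,a)$, and stores $(u,u)$ when $a=b$. The proof below is unaffected by these conventions and by the choices made in the searches.

\begin{thm}\label{thm:BD}
For every Mal'tsev operation $\mu$ on $A$ and every arity bound $r$, theory $V^1$ proves that a $\mu$-instance rejected by the Bulatov--Dalmau algorithm has no solution.
\end{thm}

\begin{proof}
Call a table \emph{correct} for a definable set $S$ if each stored pair lies in $S$ and witnesses its triple, and a pair is stored under every fork of $S$. This is a $\Pi^{1,b}_1$ statement, so we can prove it by induction along a computed sequence of tables. The Mal'tsev identities give:
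\begin{equation}\label{eq:move}
\text{if $(x,y)$ witnesses $(i,a,b)$ and $u_i=a$, then $(u,\mu(u,x,y))$ witnesses $(i,a,b)$.}
\end{equation}
Let $R$ be correct for a definable set $S$ that is closed under $\mu$.

(a) \emph{If some member of $S$ satisfies $E$, then $\Nonempty(R,E)$ returns such a member, and otherwise it fails.} Indeed, $V\subseteq S$. The set $\{x\in S:\pi_Ix\in\pi_IV\}$ is definable, is closed under $\mu$, and contains all stored tuples. By Lemma~\ref{lem:mal} it equals $S$, so $\pi_IV=\pi_IS$.

(b) \emph{If $h\in S$, then $U^j=\Fixvalues(R,h,j)$ is correct for $F_j=\{x\in S:x\sim_j h\}$.} Each $F_j$ is definable and closed under $\mu$, and $F_0=S$. Suppose that $U^j$ is correct for $F_j$. The forks of $F_{j+1}$ at positions $i\le j$ are the triples $(i,h_i,h_i)$. The tuple $z$ exists because $h\in F_j$, it lies in $F_{j+1}$, and $(z,z)$ witnesses these forks. By (a) and \eqref{eq:move}, each pair stored at a position $i>j$ lies in $F_{j+1}$ and witnesses its triple. Conversely, a fork $(i,a,b)$ of $F_{j+1}$ with $i>j$ is a fork of $F_j$, and its first witness shows by (a) that $u$ is found. So $U^{j+1}$ is correct for $F_{j+1}$.

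(c) \emph{If $S=S_l$, then $\Next(R,C_{l+1})$ is correct for $S_{l+1}$.} By (a) and (b), each stored pair lies in $S_{l+1}$ and witnesses its triple. Conversely, let $x,y\in S_{l+1}$ witness $(i,a,b)$. The first call returns some $u$, because $x$ meets its condition. The second call succeeds too, because $\mu(u,x,y)$ lies in $S_{l+1}$ and, by \eqref{eq:move}, agrees with $u$ below $i$ and has the value $b$ at $i$.

The table $R^0$ is correct for $S_0$. By (c) and induction, $R^m$ is correct for $S_m$. A solution $x$ would give the fork $(0,x_0,x_0)$ of $S_m$, and $R^m$ would not be empty.
\end{proof}

\section{Extension to GMM and edge operations}\label{sec:edge}

An operation $\varphi$ of arity $k+1\ge3$ is \emph{GMM} \cite{Dal} if every pair $\{a,b\}\subseteq A$ is of one of two kinds. On a \emph{majority pair}, $\varphi$ returns $x$ whenever all but at most one of its arguments equal $x$. On a \emph{minority pair}, it satisfies $\varphi(x,y,\dots,y)=\varphi(y,\dots,y,x)=x$. As in \cite{Dal}, a pair with $a=b$ counts as a majority pair only.

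An operation $e$ of arity $k+2\ge3$ is an \emph{edge operation} if
\[
e(y,y,x,x,\dots,x)=e(y,x,y,x,\dots,x)=x,
\]
and $e(x,x,x,z_2,\dots,z_k)=x$ whenever at most one $z_j$ differs from $x$. A finite algebra has \emph{few subpowers} if its $n$th power has at most $2^{n^{O(1)}}$ subalgebras. This holds if and only if one of its term operations is an edge operation \cite{BIMMVW}.

\subsection{The comparison property}

We treat both cases through an operation $f$ of arity $k+3$, where $k\ge1$, such that
\begin{align}
f(y,y,x,x,\dots,x)&=x,\label{eq:f1}\\
f(x,y,y,z_1,\dots,z_k)&=x\quad\text{whenever at most one $z_j$ differs from $x$.}\label{eq:f2}
\end{align}
These identities are a specialization of the parallelogram identities of Kearnes and Szendrei \cite{KS}. The terms below are modelled on those in \cite{Dal,BIMMVW}.

\begin{lem}\label{lem:terms}
An operation $f$ satisfying \eqref{eq:f1} and \eqref{eq:f2} can be composed from any edge operation $e$ of arity $k+2$, and from any GMM operation $\varphi$ of arity $k+1$. In the GMM case it also satisfies
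\begin{equation}\label{eq:f3}
f(y,y,y,x,\dots,x)=x\quad\text{for every majority pair }\{x,y\}.
\end{equation}
\end{lem}

\begin{proof}
Given $e$, put
\[
f(a,b,c,z_1,\dots,z_k)=e\big(e(c,z_1,b,z_1,\dots,z_1),\ z_1,\ e(z_1,z_1,a,z_2,\dots,z_k),\ z_2,\dots,z_k\big).
\]
In \eqref{eq:f1}, both inner terms equal $t=e(x,x,y,x,\dots,x)$, and $e(t,x,t,x,\dots,x)=x$. In \eqref{eq:f2}, the first inner term equals $z_1$, and we apply $e(z_1,z_1,x,z_2,\dots,z_k)=x$ twice.

Given $\varphi$, put $\rho(a,z)=\varphi(a,z,\dots,z)$, $p(a,b,c)=\varphi(a,\dots,a,\varphi(a,b,\dots,b,c))$ and
\[
f(a,b,c,z_1,\dots,z_k)=\varphi\big(t,\rho(t,z_1),\dots,\rho(t,z_k)\big),\qquad\text{where }t=p(a,b,c).
\]
The value $\rho(x,z)$ is $z$ on a majority pair and $x$ on a minority pair. So $\{x,\rho(x,z)\}$ is always a majority pair. This gives first $p(x,y,y)=x$ and then \eqref{eq:f2}. If $\{x,y\}$ is a minority pair, then $p(y,y,x)=x$, which gives \eqref{eq:f1}. If it is a majority pair, then $p(y,y,x)=p(y,y,y)=y$, and the left sides of \eqref{eq:f1} and \eqref{eq:f3} both equal $\varphi(y,x,\dots,x)=x$.
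\end{proof}

The next lemma is a version of the generation theorems of \cite{Dal,BIMMVW}. To stay within $V^1$, the induction visits only polynomially many sets of coordinates; compare the polynomial-size circuits of Bulatov, Mayr and Szendrei \cite{BMS}.

\begin{lem}\label{lem:edge}
An operation $f$ satisfying \eqref{eq:f1} and \eqref{eq:f2} has the $k$-comparison property. If $f$ is obtained from a GMM operation by Lemma~\ref{lem:terms}, this remains true when the condition on forks is imposed only for forks $(i,a,b)$ with $\{a,b\}$ a minority pair.
\end{lem}

\begin{proof}
Let $t\in T$. Say that $g$ \emph{matches} $I\subseteq[N]$ if $g\in G$ and $\pi_Ig=\pi_It$. Every set of at most $k$ coordinates is matched. We show by $\Sigma^{1,b}_1$-induction on $i\le N$ that $[i]$ is matched. Suppose that $g$ matches $[i]$, where $i<N$, and choose $u,v\in G$ witnessing the fork $(i,g_i,t_i)$. We claim that for every $j\le i$,
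\begin{equation}\label{eq:inner}
[j]\cup K\cup\{i\}\text{ is matched for all }K\subseteq[i]\text{ with }|K|<k.
\end{equation}
By $\Sigma^{1,b}_1$-comprehension, there is a string recording the pairs $(j,K)$ for which this set is matched. With that string as a parameter, \eqref{eq:inner} is $\Sigma^{1,b}_0$, and we may use induction on $j$.

For $j=0$ the sets have at most $k$ elements. Assume \eqref{eq:inner} for some $j<i$. Given $K$, put $L=K\cup\{j\}$. We must match $I=[j]\cup L\cup\{i\}$. If $|L|<k$, this is the induction hypothesis. Otherwise $L=\{c_1,\dots,c_k\}$, and for each $h$ the hypothesis gives a tuple $g^h$ matching $I\setminus\{c_h\}$. Then
\[
f(g,u,v,g^1,\dots,g^k)
\]
matches $I$. Indeed, at coordinate $i$ its arguments are $g_i,g_i,t_i,t_i,\dots,t_i$, and \eqref{eq:f1} applies. At any other $c\in I$ we have $g_c=t_c$ and $u_c=v_c$, and $g^h_c=t_c$ unless $c=c_h$, so \eqref{eq:f2} applies. This proves \eqref{eq:inner}. Taking $j=i$ and $K=\emptyset$ shows that $[i+1]$ is matched. Hence $[N]$ is matched, that is, $t\in G$.

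For the second assertion, when $\{g_i,t_i\}$ is a majority pair, take $u=v=g$ and use \eqref{eq:f3} in place of \eqref{eq:f1}.
\end{proof}

\subsection{GMM and Few Subpowers Upper Bound}

\begin{thm}\label{thm:edge}
Let $\cA$ be a finite structure with a finite vocabulary that has a GMM polymorphism or an edge polymorphism. Then there is a polynomial-time algorithm which, given an unsatisfiable instance $\cX$ of $\CSP(\cA)$, outputs an extended Frege proof of $\|\neg\Hom(\cX,\cA)\|$.
\end{thm}

\begin{proof}
Compositions of polymorphisms are polymorphisms. By Lemmas~\ref{lem:terms} and~\ref{lem:edge}, the structure $\cA$ has a polymorphism with the $k$-comparison property for some $k\ge1$. Apply Theorem~\ref{thm:upper}.
\end{proof}

\subsection{Soundness of Dalmau's algorithm}

Let $\varphi$ be a GMM operation of arity $k+1$. For constraints of bounded arity, Dalmau's algorithm \cite{Dal} differs from that of Section~\ref{sec:BD} in three ways.
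\begin{itemize}
\item Pairs are stored only under triples $(i,a,b)$ with $\{a,b\}$ a minority pair.
\item The procedure $\Nonempty$ uses $\varphi$, and $\Fixvalues$ uses the operation $p$ from the proof of Lemma~\ref{lem:terms}, in place of $\mu$.
\item For each $I\subseteq[n]$ with $1\le|I|\le k$ and each $c\in A^I$, a table may also store a tuple $u$ with $\pi_Iu=c$. The initial table stores the tuple of $S_0$ that equals $c$ on $I$ and $d$ elsewhere, if there is one. Later tables fill this entry by one call of $\Nonempty$ on the preceding table. The call asks for $\pi_Iu=c$ together with the new restriction, which is $u_j=h_j$ in $\Fixvalues$ and $C$ in $\Next$.
\end{itemize}

\begin{thm}\label{thm:Dal}
For every GMM operation $\varphi$ on $A$ and every arity bound $r$, theory $V^1$ proves that a $\varphi$-instance rejected by Dalmau's algorithm has no solution.
\end{thm}

\begin{proof}
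Call a table correct for $S$ if its entries lie in $S$ and have the properties named by their indices, and there is an entry for every minority fork of $S$ and for every $c\in\pi_IS$ with $1\le|I|\le k$. This is again $\Pi^{1,b}_1$, and the initial table is correct for $S_0$. We follow the proof of Theorem~\ref{thm:BD}.

In (a), the set $\{x\in S:\pi_Ix\in\pi_IV\}$ is closed under $\varphi$, and hence under $f$. It equals $S$ by the second assertion of Lemma~\ref{lem:edge}. Statement \eqref{eq:move} holds for $p$ and minority forks, since $p(x,y,y)=x$ always and $p(a,a,b)=b$ on minority pairs. So the arguments for (b) and (c) apply to the stored pairs. The forks at positions $i\le j$ in (b) now need no entries, as they have $a=b$. In both (b) and (c), the entries for projections are correct directly by (a). Thus $R^m$ is correct for $S_m$, and a solution $x$ would force an entry for $\pi_{\{0\}}x$.
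\end{proof}

\section{Conclusion}

For a fixed finite structure with finitely many relations and a Mal'tsev, GMM or edge polymorphism, a saturated list without a solution certifies that an instance is unsatisfiable. Such a list can be found in polynomial time, and $V^1$ proves that the certificate is sound. This gives extended Frege refutations without formalizing the search for the list. The only algebraic input is the comparison property, which also underlies the soundness proofs for the algorithms of Bulatov--Dalmau and of Dalmau.

Our argument uses induction on formulas with string quantifiers, so it does not settle whether these instances have polynomial-size Frege refutations. Nor does it cover all tractable CSPs, for which Gaysin \cite{Gay24} formalized Zhuk's algorithm in the stronger theory $W^1_1$.

\end{document}
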